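# Efficient and Optimal Regret with a Budget on the Quadratic Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greenstreet, Harvey and Portella gave an algorithm for two experts with costs in $[0,1]$ that takes $O(1)$ time per round and has regret at most $\sqrt{T/2\pi}+1.24$ after $T$ rounds. We replace $T$ by any known bound $V$ on the quadratic variation of the costs, and we find the optimal additive constant. Our algorithm evaluates $\operatorname{erfc}$ once per round and has regret at most $\sqrt{(V+\ln(1+V)+3)/2\pi}+1/6$, however many rounds are played. We also show that every player can be forced to suffer $\sqrt{V/2\pi}+1/6-O(V^{-1/2})$. The analysis extends to any number $n$ of experts. If $c_n\sqrt T$ is the leading term of the fixed-time minimax regret, then the minimax regret with budget $V$ lies between $c_n\sqrt V$ and $c_n(\sqrt V+\sqrt{2\pi}/6+o(1))$. The upper bound is tight, including its additive constant, for two and for three experts.

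## 1 Introduction

In *prediction with expert advice*, a player repeatedly spreads a unit of probability over $n$ experts while an adversary assigns each expert a cost in $[0,1]$. The player wants small *regret*, which is the amount by which their total cost exceeds that of the best expert. When the number of rounds $T$ is known, the Multiplicative Weights Update (MWU) method guarantees regret $\sqrt{(T/2)\ln n}$ (see Cesa-Bianchi and Lugosi, 2006).

For fractional costs, $T$ can be a poor measure of difficulty, since a round in which all experts have nearly the same cost hardly matters. Let $z_t$ be the difference between the largest and the smallest cost in round $t$, and call $\sum_t z_t^2$ the *quadratic variation*. Given a budget $V\ge\sum_t z_t^2$, the usual analysis of MWU yields regret $\sqrt{(V/2)\ln n}$. The choice $V=T$ is always valid, but $V$ may be far smaller. For small $n$, however, the constant of MWU is not optimal, and the known algorithms with optimal constants pay for the number of rounds. This paper obtains the optimal constant and the dependence on $V$ together.

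### 1.1 The Case of Few Experts

For each $n$, the fixed-time minimax regret is $(c_n+o(1))\sqrt T$ for a constant $c_n$ (Drenska and Kohn, 2020). The values
$$c_2=\frac1{\sqrt{2\pi}},\qquad c_3=\sqrt{\frac{8}{9\pi}},\qquad c_4=\sqrt{\frac\pi8},\qquad c_5=\frac{45\pi^{3/2}}{256\sqrt2}$$
are due, respectively, to Cover (1967), Abbasi-Yadkori et al. (2017), Bayraktar et al. (2020), and Calder and Drenska (2026). Kobzar et al. (2020) attain $c_2$ and $c_3$ efficiently with additive error $O(\ln T)$. For two experts, Greenstreet et al. (2022) reduce this error to $1.24$. Zhang and Ramdas (2026) realize general regret trade-offs for two experts in $O(1)$ time per round with additive error $O(\ln T)$. Their algorithm can use a guess of each $z_t^2$, but it needs the guess before the round and pays for wrong guesses.

Another line of work bounds the regret by variance-like quantities (Cesa-Bianchi et al., 2007; Gaillard et al., 2014; Freund et al., 2026). These results need no budget and often use finer measures of variance than ours, but they do not reach the constants $c_n$. Harvey et al. (2023) obtain a sharp anytime bound in terms of quadratic variation for two experts in continuous time, where there are no jumps.

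**Known result** (Greenstreet et al., 2022)**:** For two experts, costs in $[0,1]$ and a known horizon $T$, regret $\sqrt{T/2\pi}+1.24$ is achievable in $O(1)$ time per round.

**Our contribution:** For every $n\ge2$ and every known budget $V$, a player whose regret is at most
$$c_n\Big(\sqrt{V+\ln(1+V)+3}+\frac{\sqrt{2\pi}}6\Big)$$
in games of any length. For two experts, if the gap is $g$ and the unspent budget is $v$, this player gives the lagging expert probability
$$q(v,g):=\frac12\operatorname{erfc}\Bigg(\frac{g}{\sqrt{2\big(v+\ln(1+v)+\frac52+\frac23g\big)}}\Bigg).\tag{1}$$
Its regret exceeds $\sqrt{V/2\pi}$ by less than $0.86$ for every $V$, so even the case $V=T$ improves on the known result. With our lower bound, this determines the minimax regret up to $O(\ln V/\sqrt V)$:
$$\sqrt{\frac{V}{2\pi}}+\frac16\quad\text{for two experts},\qquad\sqrt{\frac{8V}{9\pi}}+\frac29\quad\text{for three experts}.$$

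In the fixed-time game, convexity reduces fractional costs to binary ones. That reduction fails under a budget, and fractional costs make the adversary strictly stronger: it gains the extra $1/6$ by mixing a slow drift with rare unit jumps. The constant $1/6$ is therefore specific to the budgeted game. For the original $T$-round game, Appendix C shows that Cover's exact minimax value can be attained for $[0,1]$ costs with $O(T)$ arithmetic operations in total.

Several ingredients come from earlier work. We follow Harvey et al. (2023) and Greenstreet et al. (2022) in starting from a continuous-time solution. The equation $ff''=-1$ behind our regularizers goes back to Mertens and Zamir (1977). Lemma 5 imitates the Cauchy–Schwarz proof of Pinsker's inequality (Kemperman, 1969). Adding a multiple of the state to the clock of a potential, as happens in (1), is an idea used by Zhang et al. (2024) in unconstrained online learning.

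**Text organization:** Section 2 defines the game. Section 3 extracts a regularizer from the continuous-time limit. Section 4 corrects this regularizer for jumps and bounds the regret. Section 5 gives the lower bound, and Section 6 discusses what remains open.

## 2 Expert Advice with a Budget

Fix $n\ge2$ and let $\Delta_n$ be the probability simplex. In round $t$ the **player** picks $x_t\in\Delta_n$ as a function of the earlier costs, and then sees $\ell_t\in[0,1]^n$. With $L_t:=\sum_{j\le t}\ell_j$, the **regret** is
$$\operatorname{Regret}(T):=\sum_{t=1}^T\langle\ell_t,x_t\rangle-\min_iL_T(i).$$
The **spread** of round $t$ is $z_t:=\max_i\ell_t(i)-\min_i\ell_t(i)$. A cost sequence **has budget** $V>0$ if $\sum_tz_t^2\le V$, and its **unspent budget** after round $t$ is $v_t:=V-\sum_{j\le t}z_j^2$. The player knows $V$ but not the number of rounds. We write $\mathcal R_n(V)$ for the infimum over players of the supremum of the regret over all finite sequences with budget $V$.

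For two experts, the **gap** is $|L_t(1)-L_t(2)|$, and the **lagging expert** is one with the larger cumulative cost. Throughout, $\|\cdot\|:=\frac12\|\cdot\|_1$, so that
$$\langle\ell_t,x-x'\rangle\le z_t\|x-x'\|,\qquad\forall x,x'\in\Delta_n.\tag{2}$$
We let $Z$ be a standard Gaussian with density $\varphi$ and upper tail $\bar\Phi(w)=\frac12\operatorname{erfc}(w/\sqrt2)$. We let $E$ be an exponential random variable of mean $1$, and $S_k$ a sum of $k$ independent uniform signs.

### 2.1 The Fixed-Time Constant

Define $W_0(y):=\max_iy(i)$ for $y\in\mathbb R^n$, and
$$W_{T+1}(y):=\min_{x\in\Delta_n}\ \max_{a\in\{0,1\}^n}\big\{W_T(y+a)-\langle x,a\rangle\big\}.\tag{3}$$
By induction, $W_T$ is convex, is nondecreasing in each coordinate, is at least $W_0$, and satisfies $W_T(y+\lambda\mathbf 1)=W_T(y)+\lambda$. In particular it is $1$-Lipschitz for $\|\cdot\|_\infty$. By convexity, the maximum in (3) may be taken over $[0,1]^n$. Reading $a$ as $\mathbf 1-\ell_t$, we see that $W_T(0)$ is the minimax regret of the $T$-round game.

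**Theorem 1** (Drenska and Kohn, 2020)**.** *The limit $U_n(y):=\lim_{T\to\infty}W_T(\sqrt Ty)/\sqrt T$ exists and is finite for every $y\in\mathbb R^n$.*

We set $c_n:=U_n(0)$. Rescaling the costs shows that this constant cannot be improved under a budget.

**Proposition 2.** *If $0<V\le V'$, then $\mathcal R_n(V)\ge\sqrt{V/V'}\,\mathcal R_n(V')$. Moreover, $\mathcal R_n(V)\ge c_n\sqrt V$.*

*Proof.* A player for budget $V$ can play a game with budget $V'$ if we multiply the costs it sees by $\sqrt{V/V'}$. This proves the first claim. For the second, take an integer $V'=T\ge V$, use $\mathcal R_n(T)\ge W_T(0)$, and let $T\to\infty$. ∎

## 3 A Continuous-Time Regularizer

A Taylor expansion of $U_n$ would require bounds on its third derivatives, which we do not have for general $n$. We work instead with its convex conjugate, about which we need only one inequality.

### 3.1 Admissible Regularizers

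Recall that a concave function $f$ of one variable has a second-order Taylor expansion at almost every point. The resulting $f''$ is the density of the absolutely continuous part of the distributional second derivative, and the singular part is nonpositive.

**Definition 3.** A continuous concave function $I\colon\Delta_n\to[0,\infty)$ is **admissible** if its restriction $f$ to any segment of $\Delta_n$, parameterized at unit speed for $\|\cdot\|$, satisfies $ff''\le-1$ almost everywhere.

Admissible functions are strictly concave. For two experts, an example is
$$I(x):=\varphi(w),\qquad\text{where }\bar\Phi(w)=x(2),\tag{4}$$
with value $0$ at the two vertices. Its first two derivatives with respect to $x(2)$ are $w$ and $-1/\varphi(w)$, and its maximum is $1/\sqrt{2\pi}$. The next proposition provides an optimal example for every $n$.

**Proposition 4.** *The function $I_n(x):=\inf_y\{U_n(y)-\langle x,y\rangle\}$ on $\Delta_n$ is admissible, and its maximum is $c_n$.*

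*Proof.* The function $U_n$ inherits the properties of $W_T$ listed after (3). Hence $0\le I_n\le c_n$ on $\Delta_n$, and the infimum is $-\infty$ for $x\notin\Delta_n$. Since $I_n$ is finite, concave and upper semicontinuous on a polytope, it is continuous (Rockafellar, 1970, Theorem 10.2). Convex duality gives
$$U_n(y)=\max_{x\in\Delta_n}\{\langle x,y\rangle+I_n(x)\},\tag{5}$$
so $\max I_n=c_n$.

Fix $a\in\{0,1\}^n$. Averaging the choices $a$ and $\mathbf 1-a$ in (3) gives $W_{T+1}(y)\ge\frac12(W_T(y+a)+W_T(y-a))$. Therefore $W_T(\sqrt Ty)\ge\mathbb E\,W_{T-k}(\sqrt Ty+S_ka)$. Take $k=\lfloor hT\rfloor$ with $h\in(0,1)$, divide by $\sqrt T$, and let $T\to\infty$. The rescaled functions are uniformly Lipschitz and $S_k/\sqrt T$ is bounded in $L^2$, so the central limit theorem yields
$$U_n(y)\ge\sqrt{1-h}\;\mathbb E\,U_n\Big(\frac{y+\sqrt hZa}{\sqrt{1-h}}\Big).\tag{6}$$

Now let $x$ be an interior point of a segment with unit direction $e$, and suppose that $f(\eta):=I_n(x+\eta e)$ has a second-order expansion at $0$. Let $a$ be the indicator of the positive coordinates of $e$, so $\langle a,e\rangle=1$. For $\alpha>0$, let $Y$ be $\alpha\sqrt hZ$ clipped to a fixed symmetric interval on which $f$ is defined. Bound the right side of (6) from below by using the point $x+Ye$ in (5). As $\mathbb EY=0$, this gives
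$$U_n(y)-\langle x,y\rangle\ge\sqrt h\,\mathbb E[YZ]+\sqrt{1-h}\,\mathbb Ef(Y).$$
Taking the infimum over $y$ and expanding as $h\downarrow0$, we get
$$f(0)\ge f(0)+h\big(\alpha-\tfrac12f(0)+\tfrac12\alpha^2f''(0)\big)+o(h).$$
Thus $2\alpha+\alpha^2f''(0)\le f(0)$ for all $\alpha>0$. This forces $f''(0)<0$, and the choice $\alpha=-1/f''(0)$ gives $f(0)f''(0)\le-1$. ∎

### 3.2 A Pinsker-Type Inequality

The regret analysis uses admissibility in the following integrated form.

**Lemma 5.** *Let $I$ be admissible, let $x,x'\in\Delta_n$, and let $y$ be a supergradient of $I$ at $x$. Put $D:=I(x)+\langle y,x'-x\rangle-I(x')\ge0$. Then*
$$\|x'-x\|^2\le\tfrac23\,D\,\big(2I(x)+I(x')+D\big).$$

*Proof.* We may assume $d:=\|x'-x\|>0$. Let $f\colon[0,d]\to\mathbb R$ be the restriction of $I$ to the segment from $x$ to $x'$. Let $\lambda$ be the affine function with $\lambda(0)=I(x)$ and $\lambda(d)=I(x')+D$. Then $\lambda-f$ is convex, is nonnegative, and vanishes at $0$. Hence
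$$D=(\lambda-f)(d)\ge\int_0^d(d-\eta)(-f''(\eta))\,d\eta\ge\int_0^d\frac{d-\eta}{\lambda(\eta)}\,d\eta .$$
By the Cauchy–Schwarz inequality,
$$\frac{d^4}4=\Big(\int_0^d(d-\eta)\,d\eta\Big)^2\le D\int_0^d(d-\eta)\lambda(\eta)\,d\eta=\frac{Dd^2}6\big(2\lambda(0)+\lambda(d)\big).\qquad∎$$

## 4 From Continuous Time to Jumps of Unknown Size

In this section $I$ is any admissible function and $c:=\max I>0$.

### 4.1 Correcting the Regularizer

We begin with some intuition, which the proofs do not use. The natural player minimizes $\langle L_{t-1},x\rangle-sI(x)$ with $s=\sqrt{v_{t-1}}$. Suppose a round of spread $z$ moves the value of $I$ from $u_0$ to $u_1$. By Lemma 5, the round costs about $\frac{z^2}{2s}\cdot\frac{2u_0+u_1}3$, while the decrease of $s$ refunds about $\frac{z^2}{2s}u_1$. The difference is linear in $u_0-u_1$. To absorb it, we replace $sI$ by a strictly concave function of $I$.

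For $v\ge0$, $r\ge0$ and $u\in(0,c]$, define
$$r(v):=v+\ln(1+v)+\tfrac52,\qquad\xi(u):=\tfrac29\ln(c/u),$$
$$\sigma(r,u):=\sqrt{\xi(u)}+\sqrt{r+\xi(u)},\qquad\Psi(r,u):=\int_0^u\sigma(r,w)\,dw .$$
We also set $\sigma(r,0):=\infty$ and $\Psi(r,0):=0$. The player $\mathcal A_I$ chooses
$$x_t\in\operatorname*{arg\,max}_{x\in\Delta_n}\big\{\Psi(r(v_{t-1}),I(x))-\langle L_{t-1},x\rangle\big\}.\tag{7}$$

The next lemma says that the correction is large enough. It involves only real numbers and does not depend on $n$. Its proof is in Appendix A.

**Lemma 6.** *Let $0<z\le1$, $v\ge z^2$ and $u_0\in(0,c]$. Put $r:=r(v)$, $r':=r(v-z^2)$ and $s:=\sigma(r,u_0)$. Let $\theta$ be the larger root of $\theta+z^2/(6\theta)=s$. Then*
$$\Psi(r',u_1)+\frac{z^2}{6\theta}(2u_0+u_1)\le\Psi(r,u_0)+s(u_1-u_0),\qquad\forall u_1\in[0,c].$$

The root $\theta$ is real because $s^2\ge5/2$, and it satisfies $\theta\ge s/2$.

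### 4.2 Bounding the Regret

We first record the optimality condition for (7).

**Lemma 7.** *We have $I(x_t)>0$. If $s:=\sigma(r(v_{t-1}),I(x_t))$, then $L_{t-1}/s$ is a supergradient of $I$ at $x_t$.*

*Proof.* Let $r:=r(v_{t-1})$, $x'\in\Delta_n$, $u_0:=I(x_t)$ and $u_1:=I(x')$. Compare $x_t$ with $x_t+\eta(x'-x_t)$ in (7). Since $I$ is concave and $\Psi(r,\cdot)$ is increasing,
$$\Psi(r,u_0+\eta(u_1-u_0))-\Psi(r,u_0)\le\eta\langle L_{t-1},x'-x_t\rangle,\qquad\forall\eta\in(0,1].$$
Divide by $\eta$ and let $\eta\downarrow0$. If $u_0$ were $0$, the left side would tend to $\infty$ for any $x'$ with $u_1=c$. So $u_0>0$, and the limit reads $s(u_1-u_0)\le\langle L_{t-1},x'-x_t\rangle$. ∎

**Theorem 8.** *Let $I$ be admissible with maximum $c$. For every $T$ and every cost sequence with budget $V$, the player $\mathcal A_I$ satisfies*
$$\operatorname{Regret}(T)\le c\Big(\sqrt{V+\ln(1+V)+3}+\frac{\sqrt{2\pi}}6\Big)\le c\big(\sqrt V+2.15\big).$$
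*In particular, this holds with $c=c_n$ for $I=I_n$.*

*Proof.* Define the potential
$$R_t:=\max_{x\in\Delta_n}\{\Psi(r(v_t),I(x))-\langle L_t,x\rangle\}.$$
We claim that $R_t+\langle\ell_t,x_t\rangle\le R_{t-1}$. If $z:=z_t$ is zero, then $\ell_t$ is constant and equality holds.

Otherwise let $x'$ attain the maximum in $R_t$, and put $u_0:=I(x_t)$ and $u_1:=I(x')$. Take $r,r',s,\theta$ as in Lemma 6 with $v=v_{t-1}$. By Lemma 7, we may apply Lemma 5 with $D=u_0-u_1+\langle L_{t-1},x'-x_t\rangle/s$. Together with (2) and the AM–GM inequality, it gives
$$\langle\ell_t,x_t-x'\rangle\le z\sqrt{\tfrac23D(2u_0+u_1+D)}\le\theta D+\frac{z^2}{6\theta}(2u_0+u_1+D)=sD+\frac{z^2}{6\theta}(2u_0+u_1).$$
Therefore
$$\begin{aligned}
R_t+\langle\ell_t,x_t\rangle&=\Psi(r',u_1)-\langle L_{t-1},x_t\rangle-s(D+u_1-u_0)+\langle\ell_t,x_t-x'\rangle\\
&\le\Psi(r',u_1)+\frac{z^2}{6\theta}(2u_0+u_1)-s(u_1-u_0)-\langle L_{t-1},x_t\rangle\\
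&\le\Psi(r,u_0)-\langle L_{t-1},x_t\rangle=R_{t-1},
\end{aligned}$$
where the last inequality is Lemma 6. This proves the claim.

Since $\Psi\ge0$, we have $R_T\ge-\min_iL_T(i)$. Summing the claim thus yields $\operatorname{Regret}(T)\le R_0=\Psi(r(V),c)$. Substitute $w=ce^{-E}$ in the integral defining $\Psi$. By $\mathbb E\sqrt E=\sqrt\pi/2$ and Jensen's inequality,
$$\Psi(r(V),c)=c\,\mathbb E\Big[\sqrt{\tfrac29E}+\sqrt{r(V)+\tfrac29E}\Big]\le c\Big(\frac{\sqrt{2\pi}}6+\sqrt{r(V)+\tfrac29}\Big).$$
The first bound follows because $\frac52+\frac29<3$. For the second, $\ln(1+V)\le\sqrt V$ gives $V+\ln(1+V)+3\le(\sqrt V+\sqrt3)^2$, and $\sqrt3+\sqrt{2\pi}/6<2.15$. ∎

### 4.3 Computing the Strategy

For $s>0$, let $X(s)$ be the unique maximizer of $sI(x)-\langle L_{t-1},x\rangle$. By Lemma 7, $x_t=X(s)$ for a solution $s$ of
$$s=\sigma\big(r(v_{t-1}),I(X(s))\big).\tag{8}$$
Comparing the maximizers for two values of $s$ shows that $I(X(s))$ is nondecreasing. The right side of (8) is therefore nonincreasing, so the solution is unique and can be found by bisection. For two experts it has a closed form.

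**Corollary 9.** *Consider the player for two experts that, in round $t$, gives the lagging expert probability $q(v_{t-1},g)$ from (1), where $g$ is the gap after round $t-1$. On every cost sequence with budget $V$,*
$$\operatorname{Regret}(T)\le\sqrt{\frac{V+\ln(1+V)+3}{2\pi}}+\frac16<\sqrt{\frac V{2\pi}}+0.86 .$$

*Proof.* Take $I$ from (4), write $r:=r(v_{t-1})$, and suppose by symmetry that expert 2 is lagging. Then $X(s)$ gives expert 2 probability $\bar\Phi(w)$ with $w=g/s$, and $\xi(I(X(s)))=w^2/9$. Equation (8) becomes $s=w/3+\sqrt{r+w^2/9}$, which implies $s^2=r+\frac23sw=r+\frac23g$. So this player is $\mathcal A_I$, and Theorem 8 applies with $c=1/\sqrt{2\pi}$. ∎

Like Greenstreet et al. (2022), we count an evaluation of $\operatorname{erfc}$ or of an elementary function as one step. The player in Corollary 9 then takes $O(1)$ time per round and needs no preprocessing.

For general $n$ and $I=I_n$, equation (5) gives $X(s)=\nabla U_n(y)$ and $I_n(X(s))=U_n(y)-\langle y,X(s)\rangle$ at $y=-L_{t-1}/s$. Each bisection step thus evaluates $U_n$ and its gradient once. For $n=3$, order the experts so that the cumulative costs satisfy $L(1)\le L(2)\le L(3)$. Put $w_1:=(L(2)-L(1))/s$ and $w_2:=(2L(3)-L(1)-L(2))/s$. The formula of Kobzar et al. (2020) for $U_3$ then gives
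$$X(s)(2)=\bar\Phi(w_1)-\tfrac13\bar\Phi(w_2),\qquad X(s)(3)=\tfrac23\bar\Phi(w_2),\qquad I_3(X(s))=\varphi(w_1)+\tfrac13\varphi(w_2).$$
Explicit formulas for $U_4$ and $U_5$ are given by Bayraktar et al. (2020) and Calder and Drenska (2026).

## 5 A Matching Lower Bound

Our adversary lets the leader's advantage shrink through tiny steps, which use almost no budget, and increases it by rare unit jumps. The advantage then behaves like the workload of a critically loaded queue. Let $a_j:=j^je^{-j}/j!$, with $a_0:=1$.

**Lemma 10.** *For $n\ge2$, $V>0$ and $k:=\lceil V\rceil$,*
$$\mathcal R_n(V)\ge\Big(1-\frac1n\Big)\sqrt{\frac Vk}\;\sum_{j=0}^{k-1}a_j .$$

*Proof.* Fix an integer $M\ge1$. The following random adversary keeps $n-1$ experts tied, and keeps one leader ahead of them by a nonnegative multiple $G$ of $1/M$.

- If $G=0$, it picks a leader uniformly at random and makes a *jump*: the leader gets cost $0$ and all others get cost $1$.
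- If $G>0$, it makes a jump with probability $1/(M+1)$. Otherwise it makes a *small step*: the leader gets cost $1/M$ and all others get cost $0$.

The game stops after the $k$-th jump. There are at most $kM$ small steps, so the game has bounded length and budget $k+k/M$. In each round, all experts have the same conditional expected cost. Hence the expected cost of any player equals the expected average cost of the experts. The expected regret is therefore $(1-1/n)\,\mathbb EG_k$, where $G_j$ is the value of $G$ just after jump $j$. By Proposition 2,
$$\mathcal R_n(V)\ge\Big(1-\frac1n\Big)\sqrt{\frac V{k+k/M}}\;\mathbb EG_k .$$

We have $G_1=1$ and $G_{j+1}=1+(G_j-N_j/M)^+$, where the $N_j$ are independent and $\Pr(N_j\ge i)=(M/(M+1))^i$. As $M\to\infty$, the variables $N_j/M$ converge in law to independent copies $E_j$ of $E$. Since $G_k$ is a bounded continuous function of them, $\mathbb EG_k\to1+\mathbb EH_{k-1}$, where $H_0:=0$ and $H_j:=(H_{j-1}+1-E_j)^+$.

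This is the recursion of Lindley (1952). Put $\Gamma_j:=E_1+\dots+E_j$. Unrolling the recursion and reversing the order of the $E_j$ shows that $H_{k-1}$ has the law of $\max_{0\le j<k}(j-\Gamma_j)$. Kac's formula (see Spitzer, 1956) states that $\mathbb E\max_{0\le j\le m}Y_j=\sum_{j=1}^m\mathbb E[Y_j^+]/j$ for any random walk $(Y_j)$ from $0$ with i.i.d. integrable steps. Finally,
$$\mathbb E(j-\Gamma_j)^+=\int_0^j(j-y)\frac{y^{j-1}e^{-y}}{(j-1)!}\,dy=\frac{j^je^{-j}}{(j-1)!}=j\,a_j .$$
Thus $1+\mathbb EH_{k-1}=\sum_{j<k}a_j$. ∎

The asymptotics of this sum are classical, and Appendix B includes a proof.

**Lemma 11.** *We have $\sum_{j=0}^{k-1}a_j=\sqrt{2k/\pi}+\frac13+O(k^{-1/2})$.*

Putting the upper and lower bounds together gives the minimax regret.

**Theorem 12.** *For all $n\ge2$ and $V>0$,*
$$c_n\sqrt V\le\mathcal R_n(V)\le c_n\Big(\sqrt{V+\ln(1+V)+3}+\frac{\sqrt{2\pi}}6\Big).$$
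*Moreover, as $V\to\infty$,*
$$\mathcal R_2(V)=\sqrt{\frac V{2\pi}}+\frac16+O\Big(\frac{\ln V}{\sqrt V}\Big)\qquad\text{and}\qquad\mathcal R_3(V)=\sqrt{\frac{8V}{9\pi}}+\frac29+O\Big(\frac{\ln V}{\sqrt V}\Big).$$

*Proof.* The first statement combines Proposition 2 and Theorem 8. For $n\in\{2,3\}$ we have $c_n=(1-1/n)\sqrt{2/\pi}$, so the upper bound equals
$$\Big(1-\frac1n\Big)\Big(\sqrt{\frac{2V}\pi}+\frac13\Big)+O\Big(\frac{\ln V}{\sqrt V}\Big).$$
Lemmas 10 and 11 give the same expression as a lower bound, with error $O(V^{-1/2})$. ∎

## 6 On the Additive Term for More than Three Experts

By Theorem 12, every limit point of $\mathcal R_n(V)/c_n-\sqrt V$ as $V\to\infty$ lies in $[0,\sqrt{2\pi}/6]$, and two and three experts attain the upper end. We do not know the limit for $n\ge4$. The adversary of Section 5 only separates one leader from the rest, and for four experts this already misses the leading constant. A second question is computational. For $n\ge6$ we know of no formula for $U_n$, so our player is efficient only given access to this function. Theorem 8 applies to any admissible $I$, and explicit examples with maximum close to $c_n$ would give practical players for those $n$.

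## Appendix A. Missing Proofs for Section 4

The proof of Lemma 6 reduces to the following elementary inequality.

**Lemma 13.** *Let $0<m\le\beta$ and $1\le\rho\le7/5$. Put*
$$\theta:=m+\beta,\qquad K:=\frac{9m\rho\beta}{m+\rho\beta},\qquad A:=\frac\rho{2\beta}-\frac1{6\theta}>0.$$
*Then $1-e^{-KA}\ge K/(3\theta)$.*

*Proof.* Let $y:=K/(3\theta)$, $\nu:=3m/\theta$ and $y_0:=\nu-\nu^2/3=3m\beta/\theta^2\le3/4$. Since $m\le\beta$,
$$1\le\frac y{y_0}=\frac{\rho(m+\beta)}{m+\rho\beta}\le\frac{2\rho}{1+\rho}\le\min\Big\{\sqrt\rho,\frac76\Big\}.$$
In particular $y\le7/8$. For $w\in(0,1)$ define
$$P(w):=1-\frac{2\ln(1-w)}w=3+\sum_{j\ge1}\frac{2w^j}{j+1}.$$
As $KA=\frac y2(3\theta\rho/\beta-1)$, the claim is equivalent to $P(y)\le3\theta\rho/\beta$.

We first bound $P(y_0)$. We have $-\ln(1-\nu+\nu^2/3)\le\nu+\nu^2/6$ for all $\nu\ge0$. Indeed, both sides vanish at $0$, and their derivatives are ordered because
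$$(1+\nu/3)(1-\nu+\nu^2/3)=1-2\nu/3+\nu^3/9\ge1-2\nu/3 .$$
It follows that
$$P(y_0)\le1+2\,\frac{1+\nu/6}{1-\nu/3}=\frac3{1-\nu/3}=\frac{3\theta}\beta .$$

Next, the series shows that $P(w)/w^2$ is convex. Its derivative has the sign of $\frac2{1-w}-2+\frac6w\ln(1-w)$, which at $w=7/8$ equals $14-\frac{48}7\ln8<0$. So $P(w)/w^2$ is decreasing on $(0,7/8]$. Hence $P(y)\le(y/y_0)^2P(y_0)\le3\theta\rho/\beta$. ∎

*Proof of Lemma 6.* Let $F(u_1)$ be the right side minus the left side of the claimed inequality. It is convex in $u_1$, with derivative $\theta-\sigma(r',u_1)$. This derivative tends to $-\infty$ as $u_1\downarrow0$. It is positive at $u_0$, because
$$s-\sigma(r',u_0)\ge\frac{r-r'}{2s}\ge\frac{z^2}{4\theta}>s-\theta .$$
So it suffices to consider the minimizer $u_1\in(0,u_0)$, which satisfies $\sigma(r',u_1)=\theta$. Put
$$m:=\sqrt{\xi(u_1)},\qquad\beta:=\sqrt{r'+m^2},\qquad\rho:=\sqrt{r+m^2}\,/\beta .$$
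Then $0<m\le\beta$, $\rho\ge1$ and $\theta=m+\beta$. Define $K$ and $A$ as in Lemma 13, and write
$$F(u_1)=\int_{u_1}^{u_0}(\sigma(r,w)-s)\,dw+\big[\Psi(r,u_1)-\Psi(r',u_1)\big]-\frac{z^2u_1}{6\theta}-\frac{z^2u_0}{3\theta}.\tag{9}$$

**The integral.** On $(0,m^2]$, the map $\xi\mapsto\sqrt\xi+\sqrt{r+\xi}$ has slope at least $\frac1{2m}+\frac1{2\rho\beta}=\frac9{2K}$. Therefore
$$\sigma(r,w)-s\ge\frac1K\ln\frac{u_0}w,\qquad\forall w\in[u_1,u_0].\tag{10}$$

**The bracket.** Let $\kappa:=(r-r')/z^2$ and $v':=v-z^2$. Then $\kappa-1$ is the average of the convex function $1/(1+w)$ over $[v',v'+z^2]$, so
$$2\ge\kappa\ge1+\frac1{v'+3/2}\ge1+\frac1{r'-1}.$$
The lower bound rearranges to $1+\kappa/r'\le\kappa$. Since $\beta^2\ge r'\ge5/2$, we get
$$\rho^2=1+\frac{\kappa z^2}{\beta^2}\le1+\frac\kappa{\beta^2}\le\min\Big\{\kappa,\frac95\Big\}.\tag{11}$$
In particular $\rho<7/5$. Now substitute $w=u_1e^{-E}$ in the definition of $\Psi$. Use the bound $\sqrt{b+\delta}-\sqrt b\ge\delta/(2\sqrt{b+\delta/2})$ and then Jensen's inequality:
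$$\frac{\Psi(r,u_1)-\Psi(r',u_1)}{u_1}=\mathbb E\Big[\sqrt{\beta^2+\kappa z^2+\tfrac29E}-\sqrt{\beta^2+\tfrac29E}\Big]\ge\frac{\kappa z^2}{2\sqrt{\beta^2+\kappa z^2/2+2/9}} .$$
We have $\kappa z^2/2+2/9\le\kappa$, and (11) gives $\beta^2+\kappa\le\kappa\beta^2$ and $\sqrt\kappa\ge\rho$. Hence
$$\Psi(r,u_1)-\Psi(r',u_1)\ge\frac{z^2u_1\sqrt\kappa}{2\beta}\ge\frac{z^2u_1\rho}{2\beta}.\tag{12}$$

**Conclusion.** Insert (10) and (12) into (9) and use $z^2\le1$:
$$\begin{aligned}
\frac{F(u_1)}{z^2}&\ge\int_{u_1}^{u_0}\frac1K\ln\frac{u_0}w\,dw+Au_1-\frac{u_0}{3\theta}\\
&\ge\int_0^{u_0}\min\Big\{\frac1K\ln\frac{u_0}w,\,A\Big\}\,dw-\frac{u_0}{3\theta}=u_0\Big(\frac{1-e^{-KA}}K-\frac1{3\theta}\Big).
\end{aligned}$$
The last expression is nonnegative by Lemma 13. ∎

## Appendix B. Missing Proofs for Section 5

*Proof of Lemma 11.* Let $b_j:=2^{-1/2}\binom{2j}j4^{-j}$. By Stirling's formula, both $a_j$ and $b_j$ equal $(2\pi j)^{-1/2}+O(j^{-3/2})$. So $\sum_j(a_j-b_j)$ converges absolutely, and its tail from $j=k$ on is $O(k^{-1/2})$.

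For $y\in(0,1)$ put $\lambda:=(1-y)e^y=1-y^2/2-y^3/3+O(y^4)$. Lagrange inversion gives the classical identity $\sum_j\frac{j^j}{j!}(we^{-w})^j=1/(1-w)$ for $w\in[0,1)$. Taking $w=1-y$, and using the binomial series for the $b_j$, we obtain
$$\sum_ja_j\lambda^j=\frac1y,\qquad\sum_jb_j\lambda^j=\frac1{\sqrt{2(1-\lambda)}}=\frac1y-\frac13+O(y).$$
Letting $y\downarrow0$ shows that $\sum_j(a_j-b_j)=1/3$. Finally, induction on $k$ gives $\sum_{j<k}b_j=2kb_k$, and $2kb_k=\sqrt{2k/\pi}+O(k^{-1/2})$. ∎

## Appendix C. Cover's Value in Linear Time

Here we return to two experts and a known horizon $T$. The potential below is Cover's, evaluated at real gaps. Our observation is that the player's probability can be updated from one round to the next.

**Proposition 14.** *For two experts with costs in $[0,1]$, some player attains the minimax regret $\frac12\mathbb E|S_T|$ using $O(T)$ arithmetic operations before the game and $O(1)$ arithmetic operations and comparisons per round.*

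*Proof.* Against independent uniform costs from $\{(0,1),(1,0)\}$, every player has expected regret $\frac12\mathbb E|S_T|$. For the upper bound, let $d_t:=L_t(2)-L_t(1)$ and $h_k(d):=\mathbb E|d+S_k|$. In round $t$, with $k:=T-t$, play
$$x_t(1):=\frac{1+\gamma_t}2,\qquad\text{where }\gamma_t:=\frac{h_k(d_{t-1}+1)-h_k(d_{t-1}-1)}2\in[-1,1].$$
Since $h_k$ is convex and $|d_t-d_{t-1}|\le1$, we have $h_k(d_t)\le h_{k+1}(d_{t-1})+\gamma_t(d_t-d_{t-1})$. Summing over $t$ gives
$$2\operatorname{Regret}(T)=|d_T|-\sum_t\gamma_t(d_t-d_{t-1})\le h_T(0)=\mathbb E|S_T|.$$

It remains to compute $x_t(1)$. Let $J_k$ be binomial with parameters $k$ and $1/2$, and set $B(k,j):=\Pr(J_k=j)$ and $C(k,j):=\Pr(J_k<j)$. Put $y:=(d_{t-1}+k+1)/2$ and $j:=\lfloor y\rfloor$. Writing $S_k=k-2J_k$, we get
$$x_t(1)=\mathbb E\min\{1,(y-J_k)^+\}=C(k,j)+(y-j)B(k,j).$$
From one round to the next, $k$ decreases by $1$ and $y$ decreases by an amount in $[0,1]$. So $j$ stays the same or decreases by $1$. For all $k\ge1$ and all integers $j$,
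$$B(k-1,j)=\frac{2(k-j)}kB(k,j),\qquad C(k-1,j)=C(k,j)+\frac jkB(k,j),$$
$$B(k-1,j-1)=\frac{2j}kB(k,j),\qquad C(k-1,j-1)=C(k,j)-\frac jkB(k,j).$$
Thus the pair $(B,C)$ can be maintained with $O(1)$ operations per round. Its initial value needs only one row of binomial probabilities, which takes $O(T)$ operations. ∎
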